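# NONLINEAR CONJUGATE GRADIENT METHODS WITH NONPOSITIVE PARAMETERS: CONDITIONS FOR CONVERGENCE OF THE GRADIENTS AND OF THE ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu, Su and Du proved that their hybrid conjugate gradient method satisfies $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. We strengthen this theorem for a class of methods with nonpositive parameters that contains theirs. Under the same assumptions, the tangent hyperplane to the level surface at any nonstationary accumulation point contains a stationary accumulation point. If, in addition, the objective is real analytic and the steps tend to zero, then $\lim\|g_k\|=0$. If the objective is $C^2$ and the line search enforces a decrease proportional to the squared step length, then $\lim\|g_k\|=0$, and the iterates converge under the Kurdyka–Łojasiewicz property. With the original line search, a restart test gives these last two conclusions, the second provided that the steps tend to zero. No angle condition is used, and the path of the iterates can have infinite length. Examples show that in the results on $\lim\|g_k\|$, analyticity cannot be weakened to $C^\infty$, nor $C^2$ to a Lipschitz gradient.

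AMS Mathematics Subject Classification: 65K05, 90C30.

Key words and phrases: Nonlinear conjugate gradient method, strong convergence, line search, Kurdyka–Łojasiewicz property.

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable with gradient $g$. The problem studied here is

$$\min_{x\in R^n} f(x). \tag{1.1}$$

With $f_k=f(x_k)$ and $g_k=g(x_k)$, a nonlinear conjugate gradient method for (1.1) has the form

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.3}$$

Two classical parameters [2, 3] are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.$$

Chu, Su and Du [1] proposed, for $0<u<1$, the hybrid parameter

$$\beta_k=\begin{cases}\dfrac{-\|g_k\|^2}{|g_{k-1}^Td_{k-1}|+\frac1u|g_k^Td_{k-1}|},&\|g_k\|^2<|g_k^Td_k|,\\[2mm] 0,&\text{otherwise}.\end{cases} \tag{1.4}$$

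The test in (1.4) contains $d_k$. We apply it to the direction given by the first branch, and it is then equivalent to $g_k^Td_{k-1}>0$. Our convergence theorems do not depend on this reading.

Let $0<\delta<\sigma<1$ and $0<\gamma<1$. The main line search in [1] is the Wolfe-type search of [8],

$$f_{k+1}-f_k\le\max\{\delta\alpha_kg_k^Td_k,\,-\gamma\alpha_k^2\|d_k\|^2\},\qquad g_{k+1}^Td_k\ge\max\{\sigma g_k^Td_k,\,-2\sigma\alpha_k\|d_k\|^2\}. \tag{1.5}$$

That paper also considers the general Wolfe search, which is a special case of

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.6}$$

and the search of [9],

$$f_{k+1}-f_k\le-\gamma\alpha_k^2\|d_k\|^2,\qquad g_{k+1}^Td_k\ge-2\sigma\alpha_k\|d_k\|^2. \tag{1.7}$$

The main theorem of [1] states that $\liminf\|g_k\|=0$ if the level set is bounded and $g$ is Lipschitz continuous. This is also the conclusion of the standard theorems for related methods: Al-Baali [4] for $\beta_k^{FR}$, Gilbert and Nocedal [5] for $|\beta_k|\le\beta_k^{FR}$, and Dai and Yuan [3, 6] for $\beta_k^{DY}$ and a range of positive and negative multiples of it. It remains the conclusion in the recent work [7]. It gives one stationary accumulation point and says nothing about the others.

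Stronger conclusions are known when the angle between $d_k$ and $-g_k$ stays away from $\pi/2$. Then $\|g_k\|\to0$, as in the method of Grippo and Lucidi [10]. Under the Kurdyka–Łojasiewicz (KL) property, bounded iterates then form a path of finite length; see [11, 12]. Such an angle condition fails for (1.4). KL arguments that do not rest on finite length have been developed for nondescent methods with prescribed step sizes [13, 14], but they concern a different setting.

We consider all parameters that satisfy, for a fixed $\kappa>0$,

$$\beta_k\le0,\qquad |\beta_k|\left(|g_{k-1}^Td_{k-1}|+\kappa|g_k^Td_{k-1}|-g_k^Td_{k-1}\right)\le\|g_k\|^2. \tag{1.8}$$

Both branches of (1.4) satisfy (1.8) with $\kappa=1/u-1$. For a fixed $\gamma_0>0$, we say that step $k$ has *quadratic decrease* if

$$f_k-f_{k+1}\ge\gamma_0\|x_{k+1}-x_k\|^2. \tag{1.9}$$

The *restart test* sets $\beta_{k+1}=0$ whenever (1.9) fails. It costs no evaluations. With the search (1.7) we always take $\gamma_0=\gamma$, so the test never intervenes.

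Under the assumptions of [1], and for each of the three line searches, we prove the following.

1. For every accumulation point $\bar x$ there is a stationary accumulation point $p$ with $g(\bar x)^T(p-\bar x)=0$. If the steps tend to zero, $p$ can be chosen so that $f$ is constant on $[\bar x,p]$. If $f$ is also real analytic, then $\|g_k\|\to0$ (Theorem 2.7).
2. If $f\in C^2$ and the restart test is used, then $\|g_k\|\to0$ (Theorem 2.9).
3. If $f\in C^2$ has the KL property, the restart test is used and the steps tend to zero, then $\{x_k\}$ converges. No restriction is placed on the KL exponent. With (1.7), both conditions on the iteration hold automatically (Theorem 2.10).

To our knowledge, these conclusions are new for (1.4) and for the class (1.8). They come from a cancellation. When $\beta_k\le0$ and $d_k$ is almost orthogonal to $g_k$, the direction $d_k$ almost reverses $d_{k-1}$. We therefore estimate two steps at a time.

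Section 2 contains the method and the convergence theorems. Section 3 shows that $\lim\|g_k\|=0$ can fail under the assumptions of [1] alone, and that the path in Theorem 2.10 can have infinite length.

## 2. Method 2.1 and its global convergence analysis

**Method 2.1**

Step 1. Fix $x_1\in R^n$, $\kappa>0$ and one of the line searches (1.5), (1.6), (1.7). Put $d_1=-g_1$ and $k=1$.

Step 2. Stop if $g_k=0$.

Step 3. Find $\alpha_k>0$ by the line search and form $x_{k+1}$ by (1.2).

Step 4. Take any $\beta_{k+1}$ allowed by (1.8) and form $d_{k+1}$ by (1.3).

Step 5. Increase $k$ by one and return to Step 2.

The restart test is part of Step 4 only where we say so. Throughout this section the method is assumed not to stop, and the following assumption from [1] is in force.

**Assumption 2.2**

(i) The set $\Omega=\{x: f(x)\le f_1\}$ is bounded.

(ii) There is $L>0$ with $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

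The letter $C$ denotes positive constants that may change from line to line. They never depend on iteration indices or on the number $\varepsilon$ used below. Put $M=1+1/\kappa$ and

$$e_k=\frac{d_k}{\|d_k\|},\qquad s_k=\|x_{k+1}-x_k\|,\qquad b_k=-g_k^Te_k,\qquad c_k=\frac{b_k}{\|g_k\|},$$

$$q_k=c_ks_k,\qquad h_k=|g_k^Te_{k-1}|,\qquad G_k=\frac{g_k}{\|g_k\|^2}.$$

Thus $c_k$ is the cosine of the angle between $d_k$ and $-g_k$, and $c_k=1$ if $\beta_k=0$. The first two lemmas adapt the arguments of [1, 3] to (1.8).

**Lemma 2.3.** *For all $k$ we have $g_k^Td_k\le-\|g_k\|^2/M$. For $k\ge2$ there are $\mu_k\in(0,M]$ and $\omega_k\ge0$ such that*

$$e_k=-\mu_kb_kG_k-\omega_ke_{k-1}, \tag{2.1}$$

$$\omega_k(b_{k-1}+\kappa h_k)\le b_k,\qquad \omega_k^2\ge1-c_k^2. \tag{2.2}$$

*Proof.* The case $k=1$ is clear. For $k\ge2$, (1.3) and (1.8) give

$$-g_k^Td_k=\|g_k\|^2+|\beta_k|g_k^Td_{k-1}\ge|\beta_k|\left(|g_{k-1}^Td_{k-1}|+\kappa|g_k^Td_{k-1}|\right). \tag{2.3}$$

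Hence $\|g_k\|^2\le-g_k^Td_k+|\beta_k||g_k^Td_{k-1}|\le-Mg_k^Td_k$.

Put $\mu_k=\|g_k\|^2/|g_k^Td_k|$ and $\omega_k=|\beta_k|\|d_{k-1}\|/\|d_k\|$. Dividing (1.3) and (2.3) by $\|d_k\|$ gives (2.1) and the first inequality in (2.2). The second follows by projecting (2.1) onto the orthogonal complement of $g_k$. □

**Lemma 2.4.** *The values $f_k$ decrease strictly to a limit $f_*$. With $F_k=f_k-f_*$, there is $\nu>0$ such that*

$$\nu b_k\le s_k,\qquad \nu^2b_k^2\le F_k-F_{k+1},\qquad \nu q_k\le\frac{F_k-F_{k+1}}{\|g_k\|}. \tag{2.4}$$

*Moreover, $\liminf\|g_k\|=0$.*

*Proof.* Each line search gives $f_k-f_{k+1}\ge\min\{\delta b_ks_k,\gamma s_k^2\}>0$. So the iterates stay in the compact set $\Omega$, and $f_k$ converges. By Assumption 2.2(ii), the curvature condition gives $(1-\sigma)b_k\le Ls_k$ for (1.5) and (1.6), and $b_k\le(L+2\sigma)s_k$ for (1.7). Thus $s_k\ge\nu b_k$ and $f_k-f_{k+1}\ge\nu b_ks_k$ for some $\nu>0$. This implies (2.4).

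By (2.2), $b_k^{-2}-\|g_k\|^{-2}=(1-c_k^2)b_k^{-2}\le b_{k-1}^{-2}$. If $\|g_k\|\ge\varepsilon>0$ for all $k$, then $b_k^2\ge\varepsilon^2/k$. This contradicts $\sum b_k^2<\infty$. □

For $k\ge2$ define

$$w_k=e_k+e_{k-1},\qquad \eta_k=q_{k-1}+q_k+h_k+|b_k-b_{k-1}|.$$

The vector $w_k$ measures how far step $k$ is from reversing the previous direction. All error terms below are controlled by $\eta_k$.

**Lemma 2.5.** *For $k\ge2$,*

$$\|w_k\|\le2Mc_k,\qquad \|w_k+b_kG_k\|\le\frac{C\eta_k}{\|g_k\|}. \tag{2.5}$$

*For $1\le i\le j$,*

$$\sum_{k=i+1}^j\eta_k\le Mb_j+C\sum_{k=i}^jq_k. \tag{2.6}$$

*In particular, if $\|g_k\|\ge\varepsilon>0$ for $i\le k\le j$, then*

$$\sum_{k=i+1}^j\eta_k\le C\left(\sqrt{F_i}+\frac{F_i}{\varepsilon}\right). \tag{2.7}$$

*Proof.* By (2.1),

$$w_k=-\mu_kb_kG_k+(1-\omega_k)e_{k-1},\qquad \omega_k=\|e_k+\mu_kb_kG_k\|.$$

Since $\|b_kG_k\|=c_k$, we get $|1-\omega_k|\le Mc_k$. This gives the first bound in (2.5), and also $\omega_k\le1+M$.

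The inner product of (2.1) with $g_k$ gives $|\mu_k-1|b_k=\omega_kh_k$. Taking squared norms in (2.1) and using $b_kc_k\le q_k/\nu$, we get

$$|1-\omega_k|\le|1-\omega_k^2|\le M^2c_k^2+2M\omega_kc_k\frac{h_k}{\|g_k\|}\le C\,\frac{q_k+h_k}{\|g_k\|}.$$

These two estimates give the second bound in (2.5).

Next we show that

$$c_kb_{k-1}\le C(q_{k-1}+q_k). \tag{2.8}$$

If $b_{k-1}\le b_k$, the left side is at most $q_k/\nu$. Otherwise

$$c_k\|g_{k-1}\|\le b_k+Ls_{k-1}\le(\nu^{-1}+L)s_{k-1},$$

and we multiply by $c_{k-1}$.

By (2.2), $(1-c_k^2)(b_{k-1}+\kappa h_k)\le b_k$. Also $c_k^2h_k\le c_kb_k\le q_k/\nu$. With (2.8), this gives

$$0\le\kappa h_k\le b_k-b_{k-1}+C(q_{k-1}+q_k).$$

In particular, the negative part of $b_k-b_{k-1}$ is at most $C(q_{k-1}+q_k)$. Therefore

$$\eta_k\le M(b_k-b_{k-1})+C(q_{k-1}+q_k).$$

Summing proves (2.6), and (2.7) follows from (2.4). □

Let $\ell_k=\{x_k+te_k:t\in R\}$ be the $k$-th search line. The next lemma shows that late iterates stay close to a single line as long as the gradient is not small, however many steps are taken.

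**Lemma 2.6.** *Let $0<\varepsilon\le1$ and $i<j$, and suppose that $\|g_k\|\ge\varepsilon$ for $i<k\le j$. Then*

$$\operatorname{dist}(x_m,\ell_j)\le C\left(\frac{\sqrt{F_i}}{\varepsilon}+\frac{F_i}{\varepsilon^2}\right)\qquad(i\le m\le j). \tag{2.9}$$

*Proof.* Let $i<k<j$. The identity $\|G_{k+1}-G_k\|=\|g_{k+1}-g_k\|/(\|g_k\|\|g_{k+1}\|)$ gives

$$\|b_{k+1}G_{k+1}-b_kG_k\|\le\frac{|b_{k+1}-b_k|+Lq_k}{\varepsilon}.$$

Since $e_{k+1}-e_{k-1}=w_{k+1}-w_k$, it follows from (2.5) that

$$\|e_{k+1}-e_{k-1}\|\le C(\eta_k+\eta_{k+1})/\varepsilon. \tag{2.10}$$

We use an elementary fact. If two lines pass through $x$ and $x'$ with unit directions $e$ and $e'$, then their distances from a point $z$ differ by at most $\|x-x'\|+\|z-x\|\|e-e'\|$.

Fix $m$ with $i\le m<j$, the case $m=j$ being trivial. Put $D_k=\operatorname{dist}(x_m,\ell_k)$. The lines $\ell_k$ and $\ell_{k-1}$ both contain $x_k$ and have directions $e_k$ and $-e_{k-1}$. As $\Omega$ is bounded,

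$$|D_k-D_{k-1}|\le C\|w_k\|\le C\sqrt{F_i}/\varepsilon\qquad(i<k\le j). \tag{2.11}$$

The line $\ell_{k+1}$ contains $x_{k+1}$, and $\ell_{k-1}$ contains $x_k-s_ke_{k-1}=x_{k+1}-s_kw_k$. Since $\|s_kw_k\|\le2Mq_k$, (2.10) gives

$$|D_{k+1}-D_{k-1}|\le C(\eta_k+\eta_{k+1})/\varepsilon\qquad(i<k<j). \tag{2.12}$$

Start from $D_m=0$ and pass to $D_{m+1}$ by (2.11). Then advance two indices at a time by (2.12), and use (2.11) once more if needed to reach $D_j$. This gives

$$D_j\le\frac C\varepsilon\Big(\sqrt{F_i}+\sum_{k=i+2}^j\eta_k\Big).$$

Now apply (2.7) with $i+1$ in place of $i$. □

Let $K=\{k:\beta_{k+1}\ne0\}$. Parts of the first theorem use the condition

$$\max_{x\in[x_k,x_{k+1}]}|f(x)-f_k|\to0\qquad(k\to\infty,\ k\in K). \tag{2.13}$$

It holds if $s_k\to0$. It also holds if $g(x)^Te_k\ge-Cb_k$ on each segment $[x_k,x_{k+1}]$, for instance if $f$ is convex on each segment. Indeed, in that case $f_k-Cb_ks_k\le f\le f_{k+1}+Cb_ks_k$ on the segment, and $b_ks_k\to0$.

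**Theorem 2.7.** *Let Assumption 2.2 hold and let $\{x_k\}$ be generated by Method 2.1.*

*(i) For every accumulation point $\bar x$ there is an accumulation point $p$ such that*

$$g(p)=0,\qquad g(\bar x)^T(p-\bar x)=0.$$

*(ii) If (2.13) holds, $p$ can be chosen so that, in addition, $f=f_*$ on the segment $[\bar x,p]$.*

*(iii) If (2.13) holds and $f$ is constant on no nontrivial segment of $\Omega$, then $\lim\|g_k\|=0$. The condition on $f$ holds whenever $f$ is real analytic on $R^n$.*

*Proof.* If $g(\bar x)=0$, take $p=\bar x$. Suppose that $g(\bar x)\ne0$, and let $0<\varepsilon<\min\{1,\|g(\bar x)\|\}$.

By Lemma 2.4 there is $i'$ with $\|g_{i'}\|<\varepsilon$ and $F_{i'}\le\varepsilon^4$. Choose $j>i'$ with $\|x_j-\bar x\|\le\varepsilon$ and $\|g_j\|\ge\varepsilon$. Let $i$ be the last index before $j$ with $\|g_i\|<\varepsilon$. Then

$$\|g_i\|<\varepsilon,\qquad F_i\le\varepsilon^4,\qquad \|x_j-\bar x\|\le\varepsilon,\qquad \|g_k\|\ge\varepsilon\quad(i<k\le j). \tag{2.14}$$

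For $i<k\le j$, (2.4) gives $c_k\le\varepsilon/\nu$. Hence, if $\varepsilon<\nu$, none of these $\beta_k$ is zero, that is,

$$i,\,i+1,\dots,j-1\in K. \tag{2.15}$$

Let $\varepsilon\to0$ along a sequence for which $x_i\to p$ and $e_j\to e$. Since every $F_k$ is positive, $i\to\infty$. So $p$ is an accumulation point, and $g(p)=0$.

By Lemma 2.6, the points $x_i,\dots,x_j$ lie within $C\varepsilon$ of $\ell_j$. Therefore $p-\bar x$ is a multiple of $e$. Also $g(\bar x)^Te=-\lim b_j=0$. This proves (i).

For (ii), fix $\tau\in[0,1]$ and put $z=(1-\tau)x_i+\tau x_j$. By the intermediate value theorem, the polygonal path $x_i,x_{i+1},\dots,x_j$ contains a point $z'$ with $e_j^Tz'=e_j^Tz$. By convexity, both $z$ and $z'$ are within $C\varepsilon$ of $\ell_j$. Hence $\|z-z'\|\le2C\varepsilon$. By (2.13) and (2.15), $f(z')\to f_*$. Thus $f((1-\tau)p+\tau\bar x)=f_*$.

Under the hypotheses of (iii), part (ii) shows that every accumulation point is stationary. As $\Omega$ is compact, $\|g_k\|\to0$. Finally, a real analytic function that is constant on a nontrivial segment of $\Omega$ is constant on the whole line containing it. That line would lie in the bounded set $\Omega$, which is impossible. □

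For $C^2$ functions, quadratic decrease also controls the motion along the line.

**Lemma 2.8.** *Let $f\in C^2(R^n)$. There is $\bar s>0$ with the following property. If $k\ge2$, $s_{k-1},s_k\le\bar s$ and step $k-1$ has quadratic decrease, then*

$$\|x_{k+1}-x_{k-1}\|\le C(\eta_k+\eta_{k+1}),\qquad s_{k-1}\le C(b_{k-1}+h_k). \tag{2.16}$$

*Proof.* Put $H=\nabla^2f(x_k)$, $\lambda=e_{k-1}^THe_{k-1}$ and $\lambda_0=(1-\sigma)\gamma_0/4$. The Hessian is bounded and uniformly continuous on the convex hull of $\Omega$. Choose $\bar s$, independently of $k$, so that $\|\nabla^2f-H\|\le\lambda_0/2$ on the triangle with vertices $x_{k-1},x_k,x_{k+1}$. We have

$$x_{k+1}-x_{k-1}=(s_{k-1}-s_k)e_{k-1}+s_kw_k,\qquad \|s_kw_k\|\le2Mq_k. \tag{2.17}$$

*Case 1: $\lambda\ge\lambda_0$.* Write

$$e_{k-1}^T(g_{k+1}-g_{k-1})=(g_k^Te_{k-1}+b_{k-1})-(g_{k+1}^Te_k+b_k)+w_k^T(g_{k+1}-g_k).$$

The absolute value of the right side is at most

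$$h_k+h_{k+1}+|b_k-b_{k-1}|+2MLq_k\le C(\eta_k+\eta_{k+1}).$$

The left side equals $e_{k-1}^T\bar H(x_{k+1}-x_{k-1})$, where $\bar H$ is the mean of $\nabla^2f$ over $[x_{k-1},x_{k+1}]$. Since $e_{k-1}^T\bar He_{k-1}\ge\lambda_0/2$, substituting (2.17) gives

$$|s_{k-1}-s_k|\le C(\eta_k+\eta_{k+1}).$$

With (2.17), this proves the first bound. The second follows from

$$\tfrac12\lambda_0s_{k-1}\le e_{k-1}^T(g_k-g_{k-1})\le h_k+b_{k-1}.$$

*Case 2: $\lambda<\lambda_0$.* The second derivative of $f$ in the direction $e_{k-1}$ is at most $2\lambda_0$ on $[x_{k-1},x_k]$. Taylor's formula at $x_k$ and (1.9) give

$$\gamma_0s_{k-1}^2\le f_{k-1}-f_k\le-s_{k-1}g_k^Te_{k-1}+\lambda_0s_{k-1}^2.$$

Therefore

$$\tfrac34\gamma_0s_{k-1}\le-g_k^Te_{k-1}\le h_k. \tag{2.18}$$

Suppose the line search is (1.5) or (1.6). Then $-g_k^Te_{k-1}\le\sigma b_{k-1}$, and

$$(1-\sigma)b_{k-1}\le e_{k-1}^T(g_k-g_{k-1})\le2\lambda_0s_{k-1}.$$

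Hence $-g_k^Te_{k-1}\le\gamma_0s_{k-1}/2$, contrary to (2.18).

So the line search is (1.7), and step $k$ has quadratic decrease too. We have

$$e_k^THe_k=\lambda+w_k^TH(e_k-e_{k-1})\le\lambda_0+Cc_k.$$

Taylor's formula at $x_{k+1}$ gives $\gamma_0s_k^2\le s_kh_{k+1}+(\lambda_0+Cc_k)s_k^2$. Thus $\frac34\gamma_0s_k\le h_{k+1}+Cq_k$. Together with (2.18), this proves both bounds. □

**Theorem 2.9.** *Let Assumption 2.2 hold and $f\in C^2(R^n)$. Let $\{x_k\}$ be generated by Method 2.1, either with (1.7), or with (1.5) or (1.6) and the restart test. Then*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*If every step has quadratic decrease, as it does with (1.7), then $\|g_k\|^2\le C(f_k-f_*)$ for all large $k$.*

*Proof.* Suppose that $\bar x$ is an accumulation point with $g(\bar x)\ne0$. For small $\varepsilon$, take $i<j$ as in (2.14). By (2.15), the steps $i,\dots,j-1$ have quadratic decrease. Their lengths are therefore at most $\sqrt{F_i/\gamma_0}\le\bar s$.

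Go from $x_i$ to $x_{i+1}$, then advance two indices at a time by (2.16), and finish with at most one single step. By (2.7),

$$\|x_j-x_i\|\le2\sqrt{F_i/\gamma_0}+C\sum_{k=i+2}^j\eta_k\le C\varepsilon^2.$$

So $\|g(\bar x)\|\le\varepsilon+L(\varepsilon+C\varepsilon^2)$, which is false for small $\varepsilon$. Thus every accumulation point is stationary, and $\|g_k\|\to0$.

Now suppose that every step has quadratic decrease. Take $k$ with $\sqrt{F_k/\gamma_0}\le\bar s$ and put $\varepsilon=\|g_k\|/2$. Let $j+1$ be the first index after $k$ with $\|g_{j+1}\|<\varepsilon$. Advance from $x_k$ two indices at a time to $x_{j-1}$ or $x_j$, and reach $x_{j+1}$ by at most two single steps. By (2.16) and (2.7),

$$\varepsilon\le L\|x_{j+1}-x_k\|\le C\left(\sqrt{F_k}+F_k/\varepsilon\right).$$

This implies $\varepsilon\le C\sqrt{F_k}$. □

Recall that $f$ has the *KL property* if for each $\bar x$ there are a neighborhood $U$, a number $\tau>0$ and a function $\varphi$ on $[0,\tau)$ such that

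$$\varphi'(f(x)-f(\bar x))\,\|g(x)\|\ge1\qquad\text{for }x\in U,\quad 0<f(x)-f(\bar x)<\tau.$$

Here $\varphi$ is continuous and concave, $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\tau)$. Real analytic functions have this property [15]. So do $C^1$ functions definable in an o-minimal structure, including semialgebraic ones [16].

**Theorem 2.10.** *In the setting of Theorem 2.9, suppose that $f$ has the KL property and that $s_k\to0$. The latter is automatic if every step has quadratic decrease, as with (1.7). Then*

$$\sum_{k\ge2}\|x_{k+1}-x_{k-1}\|<\infty, \tag{2.19}$$

*and $\{x_k\}$ converges to a stationary point.*

*Proof.* The set of accumulation points is compact, and $f=f_*$ on it. Cover it by finitely many KL neighborhoods of its points, and let $\varphi$ be the sum of the corresponding functions. Then $\varphi'(F_k)\|g_k\|\ge1$ for large $k$. As in [11, 12], (2.4) and concavity give

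$$\nu q_k\le\varphi'(F_k)(F_k-F_{k+1})\le\varphi(F_k)-\varphi(F_{k+1}).$$

Hence $\sum q_k<\infty$. By (2.6), $\sum\eta_k<\infty$. For (2.19) it is therefore enough to prove, for large $k$, that

$$\|x_{k+1}-x_{k-1}\|\le C(\eta_{k-1}+\eta_k+\eta_{k+1}). \tag{2.20}$$

If $\beta_k\ne0$, step $k-1$ has quadratic decrease and Lemma 2.8 applies.

If $\beta_k=\beta_{k-1}=0$, then $s_{k-1}+s_k=q_{k-1}+q_k\le\eta_k$.

If $\beta_k=0$ and $\beta_{k-1}\ne0$, then $s_k=q_k$ and $b_k\le q_k/\nu$. Thus

$$b_{k-2}\le b_k+\eta_k+\eta_{k-1}\le C(\eta_{k-1}+\eta_k).$$

Lemma 2.8 at the index $k-1$ now bounds both $\|x_k-x_{k-2}\|$ and $s_{k-2}$ by $C(\eta_{k-1}+\eta_k)$. The same kind of bound holds for $s_{k-1}$ by the triangle inequality. This proves (2.20).

By (2.19), the even and the odd subsequences converge. Their limits agree because $s_k\to0$. The limit is stationary by Theorem 2.9. □

## 3. Discussions of Method 2.1 and examples

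We first show that some additional hypothesis is needed for $\lim\|g_k\|=0$, even for the parameter (1.4) itself. As in Powell's counterexamples [17], we prescribe the iterates first and construct the function afterwards.

We use Whitney's extension theorem in the following form [18, Chapter VI, Theorem 4]. Suppose that bounded data $(\tilde f_k,\tilde g_k)$ at distinct points $x_k$ satisfy, for all $k,l$,

$$\|\tilde g_k-\tilde g_l\|\le C\|x_k-x_l\|,\qquad |\tilde f_k-\tilde f_l-\tilde g_l^T(x_k-x_l)|\le C\|x_k-x_l\|^2. \tag{3.1}$$

Then they are the values and gradients of a function with Lipschitz gradient.

**Theorem 3.1.** *Fix $u,\gamma\in(0,1)$ and $0<\delta<\sigma<1$. In each case below there are a coercive function $f:R^3\to R$ with Lipschitz gradient and a sequence generated by (1.2)–(1.4) such that $s_k\to0$ and $\limsup\|g_k\|>0$.*

*(A) The function is $C^\infty$, and all steps satisfy (1.5) and (1.6).*

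*(B) All steps satisfy (1.5), (1.6) and (1.7).*

*Proof.* **Two kinds of turn.** Suppose that $e_{k-1}=e$ and $b_{k-1}=b$. We choose $g_k$ so as to obtain a prescribed direction $e_k=e'$.

If $e'\perp e$, take $g_k=-b'e'$ with any $b'>0$. Then $\beta_k=0$, $e_k=e'$ and $b_k=b'$.

Suppose instead that the angle $\phi$ between $e'$ and $-e$ is small and positive. Put $A=1+1/u$. The equation

$$1-\cos\phi=\frac{Ar(1-r)}{1+(A+1)r}$$

has a solution $r>0$ with $r=O(\phi^2)$. With $\rho=1/(1+Ar)$, it reads $\cos\phi-\rho=r(1-\rho\cos\phi)$. Take

$$g_k=-\frac{b(e'+\rho e)}{1-\rho\cos\phi},\qquad\text{so that}\qquad g_k^Te'=-b,\quad g_k^Te=rb>0. \tag{3.2}$$

The first branch of (1.4) applies. Since $1-\rho r=\rho(1+r/u)$, we have $\|g_k\|^2=b^2\rho(1+r/u)/(1-\rho\cos\phi)$. Therefore

$$d_k=-g_k-\frac{\|g_k\|^2}{b(1+r/u)}\,e=\frac{b\,e'}{1-\rho\cos\phi}.$$

Thus $e_k=e'$ and $b_k=b$.

**The path.** Use coordinates $(\xi,y,\zeta)$ and put $f^0=\xi(1-\xi)y$. The path consists of sweeps $j=1,2,\dots$. For sweep $j$ put $t=1/(4^j+1)$ and $N=4^j-1$. Its vertices are $(\xi_i,y_i,2^{-j})$ for $0\le i\le N$, where

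$$\xi_i=it\quad(i\text{ even}),\qquad \xi_i=(i+2)t\quad(i\text{ odd}),\qquad y_0=y_N=0.$$

Thus $\xi$ goes from $0$ to $1$ by alternate increments $3t$ and $-t$. For even $j$ we reflect the sweep and its gradients by $\xi\mapsto1-\xi$, which preserves $f^0$. Consecutive sweeps are joined by an edge parallel to the $\zeta$-axis. Number all vertices in order as $x_1,x_2,\dots$.

Choose a small $b=b^{(j)}\in(0,t]$ and require $b_k=b$ on the edges of sweep $j$ and on the joining edge that follows it. Take $g_1=-b^{(1)}e_1$. Use the first kind of turn at the other ends of sweeps, and (3.2) at interior vertices. At the ends of sweep $j$ we then have $f^0=0$, $\nabla f^0=0$ and $\|g_k\|=b$.

Put

$$m_i=\frac{y_{i+1}-y_i}{\xi_{i+1}-\xi_i},\qquad U_i=(-1)^{i+1}\frac{m_i-m_{i-1}}b,\qquad \bar m_i=\max\{|m_{i-1}|,|m_i|\}.$$

Edge $i$ has direction $(-1)^i(1,m_i,0)$. We shall arrange that $U_i>0$ and that $\bar m_i$ is small, so that (3.2) is available. Its two inner products show that the gradient $(g^\xi,g^y,0)$ at the interior vertex $i$ satisfies

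$$g^y=\frac{1+O(\bar m_i^2)}{U_i},\qquad g^\xi=O\Big(b+\frac{\bar m_i}{U_i}\Big). \tag{3.3}$$

Assign the values $f_k=\sum_{l\ge k}b_ls_l$ in case (A) and $f_k=\sum_{l\ge k}s_l^2$ in case (B). Both series converge with the choices below. Since $s_k\ge b_k$ and $g_{k+1}^Td_k\ge0$, the stated line search conditions hold.

It remains to choose the heights $y_i$ and to interpolate

$$\tilde f_k=f_k-f^0(x_k),\qquad \tilde g_k=g_k-\nabla f^0(x_k).$$

Let $\psi(\xi)=1/\xi+1/(1-\xi)$ on $(0,1)$, with the convention $\psi(0)=\psi(1)=0$.

**Case (A).** Prescribe $U_i=\psi(\xi_i)$. This determines the slopes up to a common additive constant, which we fix by $y_N=0$. For fixed $j$, all slopes and heights are proportional to $b$. By (3.3), we can choose $b^{(j)}$ so small that the following are all at most $2^{-j^2}$: the numbers $\|\tilde g_k\|$ and $|f^0(x_k)|$ on sweep $j$, and the total decrease over that sweep and its joining edge. Then $|\tilde f_k|\le3\cdot2^{-j^2}$ on sweep $j$.

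Give each vertex of sweep $j$ the ball of radius $t/3$ about it. All these balls are disjoint. Let $\chi$ be a smooth function supported in the unit ball and equal to $1$ near $0$. Let $\tilde f$ be the sum over all vertices of

$$\chi\big(3(x-x_k)/t\big)\big(\tilde f_k+\tilde g_k^T(x-x_k)\big).$$

The derivatives of order $m$ of the contribution of sweep $j$ are at most $C_m4^{jm}2^{-j^2}$. This is summable in $j$ for each $m$. So $\tilde f$ is $C^\infty$, and it interpolates the data.

**Case (B).** Take $b=\epsilon t$ with a small fixed $\epsilon>0$, and

$$y_i=(-1)^{i+1}\tfrac34\,bt\,\psi(\xi_i).$$

At an interior vertex with abscissa $\xi$, let $\xi'$ and $\xi''$ be the abscissas of its two neighbors on the path, at distances $t$ and $3t$ respectively. Then

$$U_i=\tfrac12\psi(\xi)+\tfrac34\psi(\xi')-\tfrac14\psi(\xi'').$$

Interior abscissas lie in $[2t,1-2t]$, the abscissa $\xi'$ is interior, and $|\xi'-\xi''|=2t$. Hence $\psi(\xi'')\le2\psi(\xi')$, which gives $U_i\ge\psi(\xi)/2$.

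Also $t\psi(\xi)\le1$, and both $\psi(\xi')$ and $\psi(\xi'')$ differ from $\psi(\xi)$ by at most $Ct\psi(\xi)^2$. This remains true when $\xi''$ is an endpoint, because then $t\psi(\xi)\ge1/3$. It follows that

$$1/U_i=\xi(1-\xi)+O(t),\qquad \bar m_i\le Cb\psi(\xi)\le C\epsilon.$$

By (3.3), on sweep $j$ we have $\tilde g_k=O(t)$ and $f^0(x_k)=O(t^2)$, uniformly in $j$. The edges of the sweep have length $O(t)$, and the joining edge has length $2^{-j-1}$. Thus $f_k=O(4^{-j})$ on sweep $j$.

For two distinct vertices of the same sweep,

$$\|x_k-x_l\|\ge t|k-l|/3,\qquad |\tilde f_k-\tilde f_l|\le Ct^2|k-l|.$$

For vertices of sweeps $j<j'$, the distance is at least $2^{-j-1}$ and all the data are $O(4^{-j})$. So (3.1) holds, and an interpolant $\tilde f$ with Lipschitz gradient exists.

**Conclusion.** Let $\chi_1$ be a smooth compactly supported function equal to $1$ on a ball containing the path in its interior. Put

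$$f=\chi_1(f^0+\tilde f)+(1-\chi_1)\|x\|^2.$$

This function has the required regularity and the prescribed values and gradients. By induction, the path is generated by (1.2)–(1.4). Finally $s_k\to0$, and $\|g_k\|\to1/4$ along vertices whose abscissas tend to $1/2$. □

The next result shows that (2.19) cannot be strengthened to $\sum s_k<\infty$ in the class (1.8). It uses the first branch of (1.4) at every iteration, with exact line searches.

**Theorem 3.2.** *Let $f(\xi,y)=(3\xi^2+y^2)/2$. Use exact line searches and $\beta_k=-\|g_k\|^2/\|g_{k-1}\|^2$. Then (1.8) holds, and (1.7) holds with $\gamma=1/2$. For some starting point, $\sum s_k=\infty$.*

*Proof.* Exact searches give $g_k^Td_{k-1}=0$, $g_k^Td_k=-\|g_k\|^2$ and $f_k-f_{k+1}\ge s_k^2/2$. This proves the first assertions.

For $z_1>0$ and $z_0=1/z_1$, define $z_2,z_3,\dots$ by

$$S_k=\frac1{z_{k-1}+z_k},\qquad S_{k+1}-\frac{z_k}{1+z_k^2}=S_k-\frac{z_k}{3+z_k^2}. \tag{3.4}$$

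The recursion can be continued while $z_k\ge0$, and $S_{k+1}>S_k$ when $z_k>0$.

We claim that some $z_1$ makes all terms positive. Let $E$ and $O$ be the sets of $z_1$ for which a first nonpositive term exists and has even or odd index, respectively. If this term is $z_k=0$, then $z_{k+1}=z_{k-1}>0$ and $z_{k+2}<0$. By continuity, $E$ and $O$ are therefore open. For $z_1=2$ we get $z_2=-1/18$. For $z_1=1/3$ we get $z_2=39/23$ and $z_3<0$. So $E$ and $O$ are disjoint and nonempty, and they cannot cover $(0,\infty)$. This proves the claim.

Take a positive solution. The right side of the recursion in (3.4) is positive exactly when $z_{k-1}z_k<3$, and the left side is positive exactly when $z_kz_{k+1}<1$. By induction both are always positive. Hence

$$\tau_k=\frac{z_k}{(3+z_k^2)S_k}\in(0,1).$$

Put $y_1=1$, $y_{k+1}=(1-\tau_k)y_k$ and

$$x_k=y_k\big((-1)^{k-1}z_{k-1}/3,\ 1\big),\qquad v_k=\frac{S_k}{y_k}\big((-1)^k,\ -z_k\big).$$

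Then $g_k=y_k((-1)^{k-1}z_{k-1},1)$, $g_k^Tv_k=-1$ and $g_{k+1}^Tv_k=0$. By the definition of $\tau_k$, the step $x_{k+1}-x_k$ is a positive multiple of $v_k$.

Also $v_1=-G_1$ and $v_{k+1}+v_k=-G_{k+1}$. To check the last identity, take inner products with the orthogonal vectors $g_{k+1}$ and $v_k$. The first is immediate. The second reduces to $S_{k+1}(1-z_kz_{k+1})=(1-\tau_k)S_k(1+z_k^2)$, which is (3.4). Thus $d_k=\|g_k\|^2v_k$ gives the stated method.

If $S_k$ were bounded, (3.4) and $z_k\le1/S_1$ would force $z_k\to0$, and hence $S_k\to\infty$. So $S_k\to\infty$, $z_k\to0$ and $\tau_k\to0$. Moreover $S_{k+1}\le S_k+1/S_k$, so $S_k^2\le Ck$. For large $k$,

$$\frac{y_{k+1}S_{k+1}}{y_kS_k}=(1-\tau_k)\Big(1+\frac{2\tau_k}{1+z_k^2}\Big)\ge1.$$

Hence $y_k\ge1/(CS_k)$. The first coordinate of the step now gives

$$s_k\ge\frac{y_{k+1}z_k+y_kz_{k-1}}3\ge\frac{y_{k+1}}{3S_k}\ge\frac1{Ck},$$

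and $\sum s_k=\infty$. □

**Discussion 3.3.** Theorem 3.1(A) shows that "real analytic" cannot be replaced by "$C^\infty$" in Theorem 2.7(iii). It also shows that the restart test cannot be omitted from Theorem 2.9 for the searches (1.5) and (1.6). Theorem 3.1(B) shows that $C^2$ cannot be replaced by a Lipschitz gradient in Theorem 2.9.

**Discussion 3.4.** We leave two questions open for real analytic $f$ and the searches (1.5) and (1.6) without the restart test. The first is whether $\lim\|g_k\|=0$ holds without (2.13). The second is whether $s_k\to0$ implies convergence of the iterates.
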